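# Solving Joint Recall via *Oblivious* Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhan et al. showed that a state-space model (SSM) followed by sparse attention solves joint recall on $n$ entries in near-linear time if the attention pattern depends on the context, and needs quadratic time if the pattern is predetermined. We ask how much the pattern must reveal about the context. A randomized model is *oblivious* if its pattern, observed without the random seed, has the same distribution on every input. For one SSM layer followed by one layer of top-$k$ attention with arbitrary pairwise scores, the optimal oblivious time is $\tilde\Theta(n^{3/2})$. We also determine this architecture's whole tradeoff between time and revealed information, up to logarithmic factors, for power-of-two table sizes, at least $\log n$ possible values and accuracy $1-1/\log n$. A second attention layer removes the tradeoff: an oblivious hybrid answers all queries with high probability in expected time $\tilde O(n)$. More generally, any locality-sensitive hashing attention layer of polylogarithmic window and width can be simulated with high probability, in near-linear time, by nine layers whose patterns (unions over heads) are exactly independent of the input. These constructions use long seeds, and we prove that near-linear oblivious recall on square tables needs $\Omega(n)$ random bits at any depth.

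## 1 Introduction

An SSM with a small state cannot recall a large table from its context [2]. Hybrid models address this by adding sparse attention. To compare such models, Zhan, Zhao, Zhu and Tang [1] introduced *joint recall*, in which the value of a key depends on the context block where it appears. They analyze one SSM layer followed by one sparse attention layer. With locality-sensitive hashing (LSH) attention [4], this hybrid recalls $n$ entries in time $O(n\log^2 n)$. With a predetermined pattern, it needs quadratic time. They conclude that efficient recall requires context-dependent sparse attention.

The two results concern opposite extremes. The LSH pattern displays which entry each query requests, while a predetermined pattern displays nothing. It is natural to try to strengthen the lower bound so that it covers every pattern carrying little information about the context. We determine how far this can be done, measuring the mutual information between the input and the pattern.

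For the two-layer architecture a strengthening holds, with the exponent $3/2$ in place of $2$. With one more attention layer it fails. The reason is that a token learns something when its lookup finds *no* match. It can pass on what it learned, although no attention edge joins it to the source.

The paper makes three contributions.

1. For two-layer hybrids with pairwise top-$k$ selection, we prove a lower bound on the information in the pattern and give a matching construction. At zero information the optimal time is $\tilde\Theta(n^{3/2})$. Corollary 3 gives the whole curve under assumptions on sizes and accuracy.
2. Given a long random seed, two attention layers solve joint recall with high probability in near-linear expected time, with a pattern independent of the input. Nine layers hide the pattern of an arbitrary LSH attention layer, even when keys and queries repeat.
3. At any depth, seed entropy and revealed information must add up to $\Omega(n)$, if the model beats guessing by a constant and each query receives far fewer bits than there are keys per context.

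## 2 Preliminaries

Logarithms are binary. For sequence length $l$, a word has $O(\log l)$ bits, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log l$. "With high probability" means with probability at least $1-l^{-C}$ for any prescribed constant $C$.

### 2.1 Multi-Query Joint Recall

We use the multi-level formulation of [1], with a fixed number $w$ of levels of sizes $n_1,\dots,n_w\ge2$. Put
$$N_i=n_1\cdots n_i,\qquad n=N_w,\qquad M_i=n/N_i,\qquad N_0=1.$$
A table assigns a value in $\mathcal V$ to each *address* $a\in[n_1]\times\dots\times[n_w]$, where $2\le|\mathcal V|\le\mathrm{poly}(n)$. Ordinary joint recall has $w=2$, with $n_1$ contexts and $n_2$ keys. Associative recall [3] has $w=1$.

The *information component* lists the table in nested blocks. A level-$i$ block begins with its $i$-th address symbol and contains $M_i$ entries. A level-$w$ block is a key followed by its value.

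The *inquiry component* has the same structure, but the children of each block may be reordered. Its key tokens are the *queries*, at which the model must output the values. Each query is followed by a placeholder or by the correct answer. Our results hold under both conventions.

In the *uniform distribution*, all values and all orders are independent and uniform. *Accuracy* is the expected fraction of correct answers under this distribution.

### 2.2 Hybrid Models

A model has a finite random seed $R$, independent of its input $X$. Every map below is arbitrary and may depend on $R$ and on positions. Let $h_t$ be the input to a layer at position $t$.

A *generalized SSM layer* [1, 2] updates a $b$-bit state by $U_t=u(U_{t-1},h_t)$ and outputs a function of $(U_t,h_t)$.

A *sparse attention layer* follows the pairwise top-$k$ model of Ding [5]. Each head gives every $s\le t$ a score $f(h_t,h_s)\in\mathbb R\cup\{-\infty\}$. It selects the positions of highest finite score, up to a prescribed number, breaking ties by recency. We write $k$ for the sum of these numbers over the heads. The *row* of $t$ is the union of the selections. Position $t$ receives the index and the *payload* of each $s$ in its row, where the payload is a function of $h_s$ of fixed length. It then computes its output locally.

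The *pattern* $S$ is the list of all rows of all attention layers. The model covers predetermined patterns and LSH attention. It also covers the key selection (KS) and HAX layers of [1], with an SSM supplying the running sum of queries.

Time counts word operations. As in [1], every position is charged for the whole state of each SSM layer and for $k$ whole payloads in each attention layer. Reading a seed word costs one operation.

### 2.3 Hash Heads

Our constructions use heads that can be evaluated without scanning the sequence. Each position *publishes* some labels, each with a priority, which by default is the position. A *hash head* tries a list of labels, called *probes*, until it finds one published at some $s\le t$. It selects the publisher of highest priority. If all probes fail, it selects nothing.

This is a top-1 rule of the kind in Sec. 2.2. Each publication and each probe costs one hash table operation. LSH attention with window one is the case of one label and one probe. Trying several bins in order is the idea of multi-probe LSH [6].

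A token may play several roles in a construction. It then publishes all their labels, runs all their heads and concatenates their payloads. Labels of different components carry different tags. Except in Theorem 2, payloads include the published labels and priorities, so a token can tell from its row which probe of each head succeeded.

## 3 Oblivious Sparse Attention

### 3.1 Motivation

Consider dilated attention in which each query has an independent uniform offset. If the offsets are assigned to positions in advance, the pattern is predetermined once the seed is fixed, and the quadratic bound of [1] applies.

Now let the offset be $g(a)$, where $a$ is the requested address and $g$ is a random function. Each address is requested once, so the joint distribution of input and pattern is unchanged. But the SSM also knows $g$, and can move each entry to the offset where it will be sought. We will see that this reduces the time to $\tilde O(n^{3/2})$. No statistic of inputs and patterns distinguishes the two models.

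### 3.2 Formulation

The *revealed information* of a model is $I(X;S)$ under the uniform distribution. The model is *oblivious* if $S$ has the same distribution for every input, or equivalently if $I(X;S)=0$. An oblivious pattern may still depend on the input for a fixed seed, so our constructions do not contradict the lower bound of [1].

For $F\ge1$, define
$$\Phi(F)=\min\Big\{\sum_{i=1}^wN_i\beta_i:\ 0\le\beta_i\le\log n_i,\ \ \sum_{i=1}^w\beta_i\ge\log\frac nF\Big\}.\tag{1}$$
Informally, $\Phi(F)$ is the information needed to narrow every requested entry down to $F$ candidates. Since $N_i$ increases with $i$, the minimum fills the levels in order. Thus $\Phi(F)=0$ for $F\ge n$, and
$$\Phi(F)=\sum_{i<j}N_i\log n_i+N_j\log\frac{M_{j-1}}F\qquad\text{for }M_j\le F\le M_{j-1}.\tag{2}$$

### 3.3 Theoretical Analysis

#### 3.3.1 Limits of two-layer hybrids

A *two-layer hybrid* is one SSM layer followed by one sparse attention layer.

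**Theorem 1 (Information lower bound).** *Suppose a two-layer hybrid with $b,k\ge1$ has accuracy $\alpha$. For $0<\eta<1$, let*
$$\gamma=\alpha-1/|\mathcal V|-\eta,\qquad F=k\lceil b/\eta^2\rceil.$$
*If the hybrid is oblivious, then $F\ge\gamma n$. In general, if $F\le n$, then*
$$I(X;S)\ge\Phi\big(2e^wF^\gamma n^{1-\gamma}\big).$$

**Theorem 2 (Matching construction).** *Let $n_1,\dots,n_w,m,k$ be powers of two with $mk\le n$. There is a two-layer hybrid with $O(m)$ words of state, at most $2k$ single-probe hash heads, time $\tilde O(n(m+k))$ and $I(X;S)\le\Phi(mk)$. For arbitrary level sizes there is an oblivious two-layer hybrid with time $\tilde O(n^{3/2})$. On every input, both answer all queries correctly with high probability.*

**Corollary 3 (Optimal time of two-layer hybrids).**

*(a) For fixed $0<\varepsilon<1/2$, the optimal time of an oblivious two-layer hybrid with accuracy at least $1/|\mathcal V|+\varepsilon$ is $\tilde\Theta(n^{3/2})$.*

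*(b) Let the level sizes be powers of two and $|\mathcal V|\ge\log n$. The optimal time of a two-layer hybrid with accuracy at least $1-1/\log n$ and $I(X;S)\le J$ is*
$$\tilde\Theta\big(n\sqrt{F_J}\big),\qquad F_J=\min\{F\ge1:\Phi(F)\le J\}.$$

*Remark 3.1.* For $\sqrt n$ contexts with $\sqrt n$ keys each, part (b) gives the following values.

| Information budget $J$ | Optimal two-layer time |
|---|---|
| $0$ | $\tilde\Theta(n^{3/2})$ |
| from $\frac12\sqrt n\log n$ to $O(n)$ | $\tilde\Theta(n^{5/4})$ |
| $\beta n\log n$, for $0<\beta\le\frac12$ | $\tilde\Theta(n^{5/4-\beta/2})$ |

Near-linear time requires $(\frac12-o(1))n\log n$ bits. This is asymptotically the entire entropy of the matching between queries and entries.

#### 3.3.2 Improved expressiveness of deeper hybrids

**Theorem 4 (Oblivious recall in near-linear time).** *For all level sizes there is an oblivious hybrid consisting of an SSM layer with $O(\log n)$ bits of state and two layers of hash heads. It has polylogarithmically many heads and polylogarithmic payloads. On every input it runs in expected time $\tilde O(n)$ and answers all queries correctly with high probability. It remains oblivious if each head's selection is observed separately.*

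*Remark 3.2.* Tracing attention edges backward from a query, as attention rollout [12] does, reaches polylogarithmically many positions. They are independent of the input. Under the uniform distribution they include the requested entry with probability only $\tilde O(1/n)$.

Joint recall requests each address once. The next theorem needs no such promise. For example, it covers the "vertical stripes" discussed in [1], where many queries request the same key.

**Theorem 5 (Oblivious simulation of LSH attention).** *Let each position $t\le l$ hold a one-word key bin $K_t$, a one-word query bin $Q_t$ and a $d$-word record. There are nine layers of hash heads, with total time $\tilde O(lk^2d^2)$, whose pattern has the same distribution for all bins and records. With high probability they deliver to every $t$ the records of the $k$ latest positions $s\le t$ with $K_s=Q_t$, or all such records if there are fewer.*

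*Remark 3.3.* Position $t$ can evaluate the softmax over these records locally. KS attention needs no pattern: its scores never change, so an SSM can maintain the running query sum and the top $k$ records. Hence any finite-precision HAX model has an oblivious simulation with a constant factor more layers and, with high probability, the same outputs. Unlike Theorem 4, Theorem 5 relies on observing the union over heads, which is also how [1] defines the HAX pattern.

#### 3.3.3 The need for a long seed

For a hybrid of any depth and layer order, let $\kappa$ be the sum of its SSM state sizes and, over its attention layers, of $k\,(\text{payload bits}+\lceil\log(l+1)\rceil)$. This bounds the number of bits a token receives.

**Proposition 6 (Seed entropy or revealed information).** *Every hybrid with accuracy $\alpha$ satisfies*
$$I(X;S)+H(R)\ \ge\ n\Big(\alpha-\frac1{|\mathcal V|}-\sqrt{\frac{2\kappa}{n_w}}\Big).$$

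*Remark 3.4.* On square tables, accurate oblivious recall in near-linear time therefore needs $\Omega(n)$ random bits. If the only randomness is a projection matrix of polylogarithmic size and precision, the pattern must instead reveal $\Omega(n)$ bits.

The proofs are in Appendix A.

## 4 Method

### 4.1 Limitation of a Single Attention Layer

Deleting candidates that a top-$k$ head did not select leaves its selection unchanged. So if a query's row avoids some window of the table, the answer can be computed from the SSM state at the end of that window and the tokens outside it. A $b$-bit state cannot serve a window much longer than $b$. The row must therefore often meet the correct window, which narrows the requested entry down to about $bk$ candidates. This is the idea behind Theorem 1.

With two attention layers the argument breaks down. An entry can change which other tokens are eligible in the second layer, without being attended to by the token that is finally selected.

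### 4.2 Silent Transfer

**Goal.** There are $N$ *senders* with distinct names in $[N]$, and the sender named $a$ holds $x_a\in\{0,1\}^D$. They are followed by $2DN$ *relays*, and then by at most $N$ *receivers* with distinct names in $[N]$. The positions of these roles are fixed. The receiver named $a$ should obtain $x_a$.

**Construction.** The seed contains a uniform bijection $\phi$ from $[N]\times[D]\times\{0,1\}$ to the relays. Relay $\phi(a,z,v)$ represents the claim that bit $z$ of $x_a$ equals $v$, and it searches for a refutation.

1. In the first layer, sender $a$ publishes $(a,z,x_{a,z})$ for each $z$. Relay $\phi(a,z,v)$ probes $(a,z,1-v)$.
2. In the second layer, a relay $\phi(a,z,v)$ that selected nothing publishes $(a,z)$ with payload $v$. For each $z$, receiver $a$ has a head that probes $(a,z)$.

**Lemma 7.** *Every receiver obtains its message. The distribution of the pattern does not depend on the names or the messages.*

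*Proof.* Of the two relays for $(a,z)$, only $\phi(a,z,x_{a,z})$ selects nothing, so the receiver obtains the correct bit. The edges join sender $a$ to $\phi(a,z,1-x_{a,z})$ and receiver $a$ to $\phi(a,z,x_{a,z})$. All these arguments of $\phi$ are distinct. List the edges in the fixed order of senders and receivers, and then by $z$. Their relays form a uniform list without repetition, whatever the names and messages are. ∎

### 4.3 Hybrid Design

Lemma 7 already solves most of joint recall. As in [1], let the SSM track the current address. Use the entries as senders, let the first $\lceil\varepsilon n\rceil$ queries host the relays, and make the other queries receivers. This oblivious hybrid uses only single-probe heads and answers all the remaining queries in time $\tilde O(n/\varepsilon)$.

The early queries are harder, because there is no room for relays after the last entries. Theorem 4 cuts the table into geometrically shrinking segments and stores Bloom filters [11] for each segment in the next one. Queries attend only to *empty* filter cells.

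Theorem 5 uses silent transfer to build the tables of a hierarchical oblivious memory [7] in constant depth. It then searches all levels in one layer and handles repeated queries by broadcasting copies.

## 5 Related Work

### 5.1 Analysis of Hybrid Models

Jelassi et al. [2] prove state-size lower bounds by counting states, and Lemma 8 below is a standard average-accuracy form of that argument. Cooper et al. [15] separate hybrids from pure models. Ye et al. [16] and Ding [5] separate hybrid or sparse attention from full attention. These works bound width, depth or sparsity. The closest result to ours is the lower bound of [1] for predetermined patterns. We know of no earlier tradeoff between time and the information in an attention pattern.

### 5.2 Oblivious Computation

Our notion of obliviousness is adapted from Goldreich and Ostrovsky [7]. We also borrow their secret shuffles, dummy lookups, hierarchy of hash tables, and rule that an address is never looked up twice in one table. Theorem 2 resembles their square-root scheme.

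Chan, Chung and Shi [8] prove a logarithmic depth lower bound for oblivious parallel memory when data items are indivisible. Boyle and Naor [9] examine the role of indivisibility in oblivious memory lower bounds. Silent transfer does not move indivisible items. Cook, Dwork and Reischuk [10] observed that a parallel processor can communicate by not writing. We use the analogous effect to obtain exact obliviousness in a causal model of constant depth.

### 5.3 Interpreting Attention Patterns

Pruthi et al. [13] train models whose attention weights conceal tokens they rely on. Wen et al. [14] prove that attention patterns can be uninformative about how a Transformer handles bounded Dyck languages. Theorem 4 gives exact independence from the input, on a task for which the attention layers are indispensable.

## 6 Conclusion

A two-layer hybrid with pairwise top-$k$ attention can solve joint recall in time polynomially below $n^{3/2}$ only by revealing information in its pattern. With a second attention layer and a long seed, near-linear expected time is possible with no information revealed. What persists at every depth is a bound on the sum of revealed information and seed entropy.

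These results concern expressiveness and do not show that training finds such models. They also concern only the attention pattern: failed probes may be visible in a hardware memory trace. We leave open whether Theorem 5 holds when heads are observed separately.

## Appendix A: Theoretical Proofs

### A.1 Proof of Theorem 1

**Lemma 8.** *Let $y_1,\dots,y_m$ be independent and uniform in $\mathcal V$. Each of at most $2^b$ fixed strategies guesses every $y_i$ from $y_{<i}$. The expected maximum, over the strategies, of the number of correct guesses is at most $m/|\mathcal V|+\sqrt{mb/2}$.*

*Proof.* Each strategy's count is binomial with mean $\mu=m/|\mathcal V|$. Let $Z$ be the maximum count. For $\theta>0$, Jensen's inequality and Hoeffding's lemma give
$$e^{\theta(\mathbb EZ-\mu)}\le2^be^{\theta^2m/8}.$$
Optimizing $\theta$ gives $\mathbb EZ-\mu\le\sqrt{mb\ln2/2}$. ∎

Put $m=\lceil b/\eta^2\rceil$. If $F=km>n$ there is nothing to prove, so assume $F\le n$. Number the entries in order of appearance, and let $\rho(t)$ be the entry requested by the $t$-th query.

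**Rows often meet the correct window.** Cut the information component, just after value tokens, into $\lceil n/m\rceil\le2n/m$ windows of at most $m$ entries. Call query $t$ *direct* if its row meets the window containing entry $\rho(t)$.

Fix a window $W$ with $m_W$ entries. Condition on the seed, all orders and all values outside $W$. For each of the $m_W$ queries that request an entry of $W$, let $\hat y_t$ be the output obtained by giving the positions of $W$ score $-\infty$ in every head. If $t$ is not direct, this changes no selection, so $\hat y_t$ is the actual output.

The SSM outputs before $W$ are fixed. Those after $W$ are determined by the state $U$ at the end of $W$ and the subsequent tokens. Hence $\hat y_t$ is a function of $U$ and the answers to earlier queries. Each possible value of $U$ thus defines a strategy as in Lemma 8.

Summing over windows and using Cauchy–Schwarz, the expected number of correct queries that are not direct is at most
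$$\frac n{|\mathcal V|}+\sum_W\sqrt{m_Wb/2}\le\frac n{|\mathcal V|}+n\sqrt{b/m}\le\frac n{|\mathcal V|}+\eta n.$$
So the expected fraction of direct queries is at least $\gamma$.

The windows met by a row contain at most $F$ entries, and they are determined by $S$. In an oblivious model $\rho(t)$ is uniform and independent of $S$, which gives $\gamma\le F/n$. In general, conditioning on whether $t$ is direct gives
$$\frac1n\sum_tH(\rho(t)\mid S)\le1+\log n-\gamma\log(n/F).\tag{3}$$

**Accounting by level.** Let $\rho_i(t)\in[n_i]$ be the rank, among its siblings in the information component, of the level-$i$ block containing entry $\rho(t)$. These $w$ ranks encode $\rho(t)$. The rank $\rho_i(t)$ is the same for all queries in a level-$i$ inquiry block. Let $\sigma_i$ list these $N_i$ ranks.

Given $\sigma_{<i}$, the list $\sigma_i$ consists of $N_{i-1}$ independent uniform permutations. Therefore
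$$H(\sigma_i\mid\sigma_{<i})=N_{i-1}\log n_i!\ge N_i(\log n_i-\log e).$$
Define
$$\beta_i=\log n_i-\frac1n\sum_tH(\rho_i(t)\mid S,\sigma_{<i})\in[0,\log n_i].$$
Subadditivity gives $H(\sigma_i\mid S,\sigma_{<i})\le N_i(\log n_i-\beta_i)$. With $\beta_i'=\max(0,\beta_i-\log e)$, we obtain
$$I(X;S)\ge\sum_iI(\sigma_i;S\mid\sigma_{<i})\ge\sum_iN_i\beta_i'.$$
Since $\sigma_{<i}$ determines $\rho_{<i}(t)$, the chain rule gives $\sum_iH(\rho_i(t)\mid S,\sigma_{<i})\le H(\rho(t)\mid S)$. By (3),
$$\sum_i\beta_i'\ge\gamma\log\frac nF-1-w\log e=\log\frac n{2e^wF^\gamma n^{1-\gamma}}.$$
Thus $\beta'$ is feasible in (1) for the stated argument of $\Phi$. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

**Slots.** Cut the entries into consecutive windows of $m$ entries. The seed contains a uniform function $g$ from addresses to $[m]$. The SSM stores the current address and the last $2m$ entries of the information component seen so far, with their addresses.

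Call the $c$-th value token of the window after $W$ the *slot* $(W,c)$. Its payload lists the entries of $W$ with $g(a)=c$, truncated to $O(\log n)$ entries. A slot receives at least $r$ entries with probability at most $1/r!$, so with high probability nothing is truncated. A query for an address $a$ in $W$ then finds its answer in slot $(W,g(a))$. If that slot does not exist, the answer is still in the SSM state.

**The oblivious hybrid.** For arbitrary sizes, take $m=\lceil\sqrt n\rceil$. Slots publish their names, and query $a$ probes $(W,g(a))$ for every window $W$. The requested addresses are distinct, so their $g$-values are independent and uniform on every input. The hybrid is oblivious and takes time $\tilde O(n^{3/2})$.

**The tradeoff.** Now let all sizes be powers of two, put $F=mk$, and choose $j$ with $M_j\le F\le M_{j-1}$. Call a level-$(j-1)$ block a *parent*. Cut each parent into $P=M_{j-1}/G$ *units* of $G=\max(m,M_j)$ consecutive entries. Every window and every level-$j$ block lies within one unit. Put $q=F/G$, an integer in $[1,P]$. For each level-$j$ inquiry block, the seed contains an independent uniform $q$-subset $\mathcal D\subseteq[P]$.

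Let $W$ be the $i$-th window of the $p$-th unit of its parent. For every address $a$ in $W$, slot $(W,c)$ publishes the differently tagged labels
$$(a_{\le j},i,c)\qquad\text{and}\qquad(a_{<j},p,i,c).$$
For every $i\le G/m$, query $a$ probes $(a_{\le j},i,g(a))$, and also $(a_{<j},p,i,g(a))$ for each $p\in\mathcal D$. Each probe has its own head, giving $(q+1)G/m\le2k$ heads. Other tokens make no probes. The time is $\tilde O(m+k)$ per token.

Let $p^*$ be the unit containing $a$. The row consists of the existing slots $(W,g(a))$ for windows $W$ in the units $\mathcal D^+=\mathcal D\cup\{p^*\}$ of the correct parent. In particular, the query finds its answer.

The pattern is a function of $\sigma_{<j}$, the $N_j$ sets $\mathcal D^+$, and the list of the queries' $g$-values. That list is independent of $X$ and the sets. Also, $H(\sigma_{<j})\le\sum_{i<j}N_i\log n_i$.

The distribution of $|\mathcal D^+|$ does not depend on $p^*$. Given its size $s\ge q$, the set is uniform among the $s$-sets containing $p^*$. Compare it with a set that has the same size distribution and is uniform given its size. The likelihood ratio is at most $P/s\le P/q$.

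The sets are independent given $X$, and mutual information is at most the expected divergence from any fixed reference distribution. So they carry at most $N_j\log(P/q)$ bits about $X$. Since $P/q=M_{j-1}/F$, formula (2) gives $I(X;S)\le\Phi(F)$. ∎

*Proof of Corollary 3.* A two-layer hybrid takes time $\tilde\Omega(n(b+k))$, which is $\tilde\Omega(n\sqrt{bk})$.

For (a), Theorem 1 with $\eta=\varepsilon/2$ gives $bk=\Omega(\varepsilon^3n)$. Theorem 2 gives the upper bound.

For (b), take $\eta=1/\log n$, so that $\gamma\ge1-3/\log n$. If $F\le n$, then $F^\gamma n^{1-\gamma}\le8F$, and Theorem 1 gives $16e^wF\ge F_J$. This also holds if $F>n$. Hence $bk=\tilde\Omega(F_J)$. Conversely, apply Theorem 2 with $mk$ the least power of two that is at least $F_J$, and with $m,k$ within a factor of two. ∎

### A.3 Proof of Theorem 4

**Construction.** Cut the entries into consecutive segments $E_1,\dots,E_r$, each taking half of the remaining entries, rounded up. Then $r=O(\log n)$, $|E_r|=1$ and $|E_j|\le3|E_{j+1}|$. The SSM stores the current address and the last entry of the information component. The query for that entry is answered from the state.

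Write $x_{a,z}$ for bit $z$ of the value at address $a$. For each $j<r$ and each $z$, we build $O(\log n)$ independent *filters*. A filter has $2|E_j|$ *cells*, hosted by the value tokens of $E_{j+1}$, with at most six per token. Its seed contains an independent uniform ordering $\pi_{a,v}$ of the cells for each address $a$ and bit $v$.

1. In the first attention layer, entry $a\in E_j$ publishes the first cell of $\pi_{a,x_{a,z}}$. Each cell probes its own name. It is *empty* if it selects nothing. At least half the cells are empty.
2. In the second layer, empty cells publish their names. Query $a$ has a head with probe list $\pi_{a,1}$. The filter *fires* if the first probe fails.

The query outputs bit $z$ as $1$ exactly when, for some $j$, all filters for $(j,z)$ fire.

**Correctness and time.** If $a\in E_j$ and $x_{a,z}=1$, all these filters fire. Otherwise $\pi_{a,1}$ is independent of the set of empty cells, so each filter fires independently with probability at most $1/2$. A union bound over $a,j,z$ proves correctness with high probability.

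Every probe after the first succeeds with conditional probability at least $1/2$. A head therefore makes at most three probes in expectation. Each token has polylogarithmically many roles, so the expected time is $\tilde O(n)$.

**Obliviousness.** Fix an input and a filter. The entries use distinct orderings, so the cells they publish are independent and uniform. These cells determine the first-layer selections and the empty cells. Condition on them.

The queries have distinct addresses, so their orderings $\pi_{a,1}$ remain independent. Each is either uniform, or uniform subject to beginning with a prescribed nonempty cell. Both distributions are invariant under permutations of the empty cells. The queries therefore select independent uniform empty cells.

This description of all the heads' selections does not involve the input. The filters are independent, which completes the proof. ∎

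### A.4 Proof of Theorem 5

We first solve a problem in which each item is wanted at most once.

**Lemma 9 (Previous access).** *Let each position $t\in\{0,\dots,l-1\}$ hold an* access*, consisting of a one-word address $a_t$ and $O(d)$ words of content. Four layers of hash heads can return to each $t$ either $\bot$ or the content of the latest access $s<t$ with $a_s=a_t$. If that access exists, its content is returned with probability at least $1/2$. Each position has $\tilde O(d)$ heads, probes and payload words. The distribution of the pattern does not depend on the accesses.*

*Proof.* Put $\lambda=8\lceil\log l\rceil$. A *dyadic interval* is $B=[p,p+m)$, where $m$ is a power of two dividing $p$. For each such $B$ with $p+4m\le l$, we build a table of $\lambda m$ cells. The seed contains an independent uniform function $g_B$ from addresses to these cells.

**Layers 1 and 2.** The *items* of $B$ are its $m$ accesses, with their positions, and one dummy for each cell. They are hosted evenly in $B$. Use Lemma 7 to send them, through relays in $[p+m,p+2m)$, to receivers in $[p+2m,p+3m)$. The receivers' names are given by an independent uniform permutation.

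**Layer 3.** A receiver holding access $s$ publishes $(B,g_B(a_s))$ with priority $s$. A receiver holding the dummy of cell $u$ publishes $(B,u)$ with priority $-1$. Cell $u$, hosted in $[p+3m,p+4m)$, probes $(B,u)$. It is *full* if it obtains an access, which is then the latest access of $B$ mapped to $u$. Otherwise it is *empty*.

In this layer every position also reads the accesses at the three preceding positions. If one has its address, it returns the latest such content, and we call the position *settled*.

**Layer 4.** Position $t$ covers the past with dyadic intervals. Starting at $p=0$, it takes the largest power of two $m$ with $4m\le t-p$, uses $[p,p+m)$, and advances $p$ by $m$. It stops when $t-p\le3$. The sizes never increase, so these intervals are dyadic. Each size is used at most four times, and all their tables lie before $t$.

Number these intervals $B_1,\dots,B_r$ from latest to earliest, so $r\le\lambda/2$. Put $u_i=g_{B_i}(a_t)$. The seed gives $t$ an independent uniform *decoy* cell $c_i$ in each table.

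Cell $u$ of $B$ publishes $(B,u)$ and, according to its status, either $(B,u,\text{full})$ or $(B,u,\text{empty})$. Abbreviate $\mathsf F_i=(B_i,u_i,\text{full})$ and $\mathsf E_i=(B_i,u_i,\text{empty})$. A settled position selects just its $r$ decoys. Any other position uses heads with the probe lists
$$\mathsf F_1,\dots,\mathsf F_{i-1},\ (B_i,u_i)\qquad(i\le r),$$
$$\mathsf F_1,\dots,\mathsf F_{i-1},\ \mathsf E_i,\ (B_j,c_j)\qquad(i<j\le r).$$
Let $i^*$ be the first index whose cell $u_{i^*}$ is full, or $r+1$ if there is none. A head of the first kind selects $u_{\min(i,i^*)}$. A head of the second kind does the same unless $i=i^*$, when it selects $c_j$. The union therefore has exactly one cell in each table: $u_j$ if $j\le i^*$, and $c_j$ otherwise. The position returns the content of $u_{i^*}$ if that cell exists and its address is $a_t$. Otherwise it returns $\bot$.

**Correctness and cost.** An empty $u_i$ shows that $B_i$ has no access to $a_t$, so any returned content is correct. An existing previous access is missed only if another address of some $B_i$ collides with $a_t$ under $g_{B_i}$. This has probability at most $r/\lambda\le1/2$. For each of the $O(\log l)$ interval sizes, a position plays $\tilde O(d)$ roles. Only polylogarithmically many of them hold whole items, and the others hold $O(1)$ words.

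**Obliviousness.** Fix the accesses. By Lemma 7, the first two layers have a fixed pattern distribution, even given the receiver permutations, the functions $g_B$ and the decoys.

Given the $g_B$ and the decoys, the cells of a table select distinct items in layer 3. The receiver permutation makes the selected receivers a uniform list without repetition. So layers 1–3 have a fixed pattern distribution and are independent of the $g_B$ and the decoys, which determine layer 4.

Call the read of $B_j$ by $t$ *real* if $t$ is not settled and $u_1,\dots,u_{j-1}$ are empty. Whether it is real depends only on the accesses and the functions of intervals that start after $B_j$. If it is real, no access after $B_j$ and before $t$ has address $a_t$. Hence the real reads of any one table use distinct addresses.

Expose each interval's function and decoys in decreasing order of starting position. When $B$ is reached, we already know which of its reads are real. Its selected cells are values of the fresh function $g_B$ at distinct addresses, or fresh decoys. They are independent and uniform. So layer 4 also has a fixed distribution. ∎

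*Proof of Theorem 5.* For each power of two $T\le l$, run $O(k\log l)$ independent *trials* in parallel. In a trial, the seed independently *keeps* each position with probability $1/k$, *marks* it with probability $1/(2T)$, and gives it a uniform number $c_t\in\{0,\dots,2T-1\}$.

A trial uses Lemma 9 twice, with independent seeds and two consecutive accesses per token. An omitted access is replaced by one with a reserved address and content $\bot$. In Lemma 9 every probed label is published only at earlier positions, so merging two positions into one token causes no conflict.

1. *Fetch (four layers).* If kept, token $t$ accesses $K_t$, with its position and record as content. Then, if marked, it accesses $Q_t$ with content $\bot$. Let $y_t$ be the result of this second access.
2. *Broadcast (one layer).* Token $t$ attends to the latest marked $p\le t$, if there is one, and obtains $(Q_p,y_p)$.
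3. *Distribute (four layers).* Token $t$ accesses $(Q_p,t-p)$ with content $y_p$. It then accesses $(Q_t,c_t)$ with content $\bot$ and retains the result.

Every retained result is $\bot$ or the record of some $s\le t$ with $K_s=Q_t$. Token $t$ outputs the $k$ latest distinct records found over all trials.

**Correctness.** Fix $t$ and one of its target positions $s$. Let $t_1<\dots<t_f=t$ be the positions in $[s,t]$ with query bin $Q_t$. Choose $T$ with $2T-1\le f\le4T-2$. In a trial with this $T$, consider three independent events. We use $(1-\frac1{2T})^T\ge\frac12$.

- Position $s$ is the last kept position up to $t$ with key bin $Q_t$. This has probability at least $\frac1k(1-\frac1k)^{k-1}\ge1/(ek)$.
- For some $i\le T$, position $t_i$ is the only marked position in $\{t_1,\dots,t_f\}\cup[t_i,t_i+T)$. These $T$ cases are disjoint, so the probability is at least $T\cdot\frac1{2T}(1-\frac1{2T})^{5T}\ge2^{-6}$.
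- We have $c_t<T$, and $c_{t_j}\ne c_t$ for all $j<f$. This has probability at least $\frac12(1-\frac1{2T})^{4T}\ge2^{-5}$.

Suppose all three occur. In step 1, the last access to $Q_t$ before the second access of $t_i$ is the first access of $s$. So $y_{t_i}$ is the record of $s$ with probability at least $1/2$.

In step 3, token $t_i+c_t$ writes $y_{t_i}$ at address $(Q_t,c_t)$. It does so in time, since
$$t_i+c_t\le t_T+T-1\le t_{2T-1}\le t.$$
Another access to this address before the second access of $t$ would require a second marked position among the $t_j$, or some $j<f$ with $c_{t_j}=c_t$. Both are excluded. So $t$ obtains $y_{t_i}$ with conditional probability at least $1/2$.

Each such trial thus delivers the target with probability $\Omega(1/k)$. Repetition and a union bound over $(s,t)$ prove correctness with high probability.

**Obliviousness and time.** Condition on the kept positions, the marks and the numbers $c_t$. Step 1 has a fixed pattern distribution by Lemma 9. The pattern of step 2 depends only on the marks. Step 3 uses a fresh seed, so it has a fixed pattern distribution given everything before it. The joint distribution is therefore the same for all inputs, and this remains true for the union over independent trials.

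There are $\tilde O(k)$ trials. Each token has $\tilde O(kd)$ heads and $\tilde O(kd)$ payload words, so the time is $\tilde O(lk^2d^2)$. ∎

### A.5 Proof of Proposition 6

Let $Y_t$ list the rows of query $t$ in all layers, and let $\hat Y_t$ be its most likely value given $(R,Y_1,\dots,Y_{t-1})$. A distribution with largest probability $p$ has entropy at least $\log(1/p)\ge1-p$. Since $X$ and $R$ determine $S$,
$$\sum_t\Pr[Y_t\ne\hat Y_t]\le H(S\mid R)=I(X;S\mid R)\le I(X;S)+H(R).\tag{4}$$

Evaluate query $t$ with the rows $\hat Y_t$, leaving all earlier tokens unchanged. This gives the actual output whenever $Y_t=\hat Y_t$. The new output is a function of the seed, the current key and a $\kappa$-bit string $Z$. The string lists the incoming SSM states, the rows $\hat Y_t$ and the payloads of the earlier positions in those rows. It is determined by the seed and the tokens before the query.

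Condition on the seed, the order of the information component and the inquiry tokens before query $t$. Suppose $\nu$ keys of the current context have not yet been requested. Their values are independent and uniform. The current key is uniform among them, independently of all values and of $Z$.

Each possible string $Z$ defines one strategy for guessing these $\nu$ values. By Lemma 8, the new output is correct with probability at most $1/|\mathcal V|+\sqrt{\kappa/(2\nu)}$.

Within each context, $\nu$ runs from $n_w$ down to $1$, and the average of $\nu^{-1/2}$ is at most $2/\sqrt{n_w}$. Hence
$$\alpha\le\frac1{|\mathcal V|}+\sqrt{\frac{2\kappa}{n_w}}+\frac1n\sum_t\Pr[Y_t\ne\hat Y_t].$$
Combining this with (4) proves the proposition. ∎
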